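\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{open}[theorem]{Open Problem}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\St{\mathcal{S}}
\def\KL{\mathrm{KL}}
\def\Hel{\mathrm{Hel}}
\def\risk{\mathrm{risk}}

\begin{document}

\title{\bf Offline to Online Conversion in Polynomial Time\\ for Finite-State Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An offline estimator assigns probabilities to complete strings, separately for each length. Hutter showed that no fast black-box method turns every such estimator into an online predictor with small worst-case regret. We give a polynomial-time method that succeeds in expectation, for every offline estimator and every irreducible finite-state source, with large alphabets and side information allowed. If the estimator has redundancy $D_m$ at length $m$ and the source has hitting time $T$, the cumulative squared Hellinger loss over $n$ steps is $O(\sum_{m\le n}D_m/m)+\tilde O(T)$. The online redundancy is larger by at most one logarithmic factor. Both terms are necessary for fast black-box methods. For i.i.d.\ data we also match the offline code length per symbol with leading constant one.
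\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Many good estimators read a whole string before they assign it a probability. Normalized maximum likelihood, two-part codes and many file compressors work this way. Such an {\em offline} estimator is a family of distributions $q_m$, one for each length $m$, with no consistency between lengths. Prediction calls for an {\em online} estimator $\tilde q$, which gives a distribution for the next symbol from those seen so far.

Hutter \cite{Hut14} asked for a general and efficient way to pass from the first kind to the second, so that only offline estimators would ever have to be designed. A mixture of the marginals of all $q_m$ loses at most $2\ln(n+2)$ nats on $n$ symbols \cite{San06,Hut14}, but it sums over exponentially many futures. In the worst case, a polynomial-time predictor with oracle access to $(q_m)$ may do barely better than uniform guessing \cite[Thm.~5]{Hut14}. Hutter left open what is possible under further assumptions, and suggested expected regret as one relaxation.

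We show that if the data come from an irreducible finite-state source, no assumption on the estimator is needed. Let $D_m$ be the redundancy of $q_m$, $d$ the alphabet size, and $T$ the largest expected time to get from one state to another. A single randomized polynomial-time predictor has redundancy
\[
 O\Big(\ln(nd)\sum_{m=1}^n\frac{D_m}{m}\;+\;T\ln^4(nd)\Big).
\]
It knows neither $D_m$ nor $T$, and it only ever evaluates $q_m$ on complete strings.

\paradot{Applications}
(i) Every fast compressor yields a fast predictor. Redundancy $m^\alpha$ becomes $\tilde O(n^\alpha+T)$, where $\tilde O$ hides powers of $\ln(nd)$.

(ii) For i.i.d.\ data the normalizing constant of $q_m$ is not needed. One can predict from the value of the maximized likelihood alone, or from a rough lower bound on a Bayesian evidence.

(iii) Hardness of prediction implies hardness of compression. Within a class of such sources, reading the whole file first cannot improve a polynomial-time redundancy bound that is nondecreasing in $n$ by more than logarithmic factors and $\tilde O(T)$.

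\paradot{Contributions \& contents}
Section~\ref{sec:form} fixes the setting. Section~\ref{sec:conv} describes the conversion, first for i.i.d.\ and then for dependent data, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:main} states the main guarantee (Theorem~\ref{thm:main}), the lower bounds (Theorem~\ref{thm:low}), and a sharper bound for i.i.d.\ data (Theorem~\ref{thm:one}). Proofs are in Section~\ref{sec:proofs} and Appendix~\ref{app:lem}. All guarantees are in expectation. We do not settle the worst-case question \cite[Open Problem~7]{Hut14}. Further questions are listed in Section~\ref{sec:open}.

The classical routes from redundancy to prediction risk need more than a code length. The chain rule \cite{Bar87} needs marginals. The Hellinger and R\'enyi bounds for two-part codes \cite{BC91,Zha06} need the code to name a model, and the offline oracles of \cite{FHQR24} also return models. Efficient predictors have been built for particular classes, recently for renewal processes \cite{CM26}, and for general samplable sources under a complexity assumption \cite{HN25}. See \cite{GNO26} for a survey.

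Closest to our work are the reductions from learning to refutation \cite{Vad17,KL18} and to consistency testing \cite{DG24}. They treat classification error for i.i.d.\ examples and lose a polynomial factor in sample size. The first two use Yao's hybrid argument \cite{Yao82}, in which real labels are replaced one at a time by random ones. We use hybrids of that shape, but draw the new labels from the predictor under construction and reuse one sample throughout. Averaging over simulated futures resembles random playout \cite{RSS12}. Measuring overfitting by mutual information follows \cite{XR17}, and our way of keeping that information small is a relative of the pinning lemma \cite{Mon08}.

\section{Problem Formulation}\label{sec:form}

\paradot{Sources}
Let $\X$ be an alphabet of size $d\ge2$, $\Z$ a countable set of side information, and $\St$ a finite set of states. An initial state $s_1$ and an update map $\sigma$ are known. At time $t$, the side information $z_t\sim\mu(\cdot)$ is drawn independently of the past. Then
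\[
 x_t\sim\mu(\cdot|s_t,z_t),\qquad s_{t+1}=\sigma(s_t,z_t,x_t).
\]
The probabilities $\mu$ are unknown. We assume that the Markov chain $(s_t)$ is irreducible and write $\pi$ for its stationary distribution. Its {\em hitting time} $T$ is the maximum over $s,s'$ of the expected number of steps from $s$ to $s'$, counting return times when $s=s'$. The mean return time to $s$ is $1/\pi_s$, so $\pi_s\ge1/T$ and $|\St|\le T$.

With one state the source is i.i.d.\ and $T=1$. With $|\Z|=1$ we have the plain sequences of \cite{Hut14}. Markov chains of any order are included by storing the last few symbols in the state.

\paradot{Offline estimators}
An offline estimator is a family $q_m(x_{1:m}|z_{1:m})\ge0$ whose sum over $x_{1:m}$ is at most 1 for every $m$ and $z_{1:m}$. Its {\em redundancy} is
\[
 D_m:=\E\ln\frac{\prod_{t=1}^m\mu(x_t|s_t,z_t)}{q_m(x_{1:m}|z_{1:m})}\;\ge\;0 .
\]

\paradot{Online predictors}
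At time $t$ an online predictor sees $z_{1:t}$ and $x_{<t}$ and outputs a distribution $\tilde q_t$ on $\X$. It may toss coins. For each outcome of the coins it is time-consistent in the sense of \cite{Hut14}. We call it {\em fast} if its first $n$ predictions take time polynomial in $n$ and $d$. An evaluation of $q_m$ or $\sigma$, a random draw, and an operation on real numbers each count as one step.

\paradot{Performance measures}
For distributions $\nu,p$ on $\X$ and an integer $k\ge1$ let
\[
 h_k(\nu,p):=k\Big(1-\sum_x\nu(x)^{\frac k{k+1}}p(x)^{\frac1{k+1}}\Big).
\]
Thus $h_1=\frac12\sum_x(\sqrt{\nu(x)}-\sqrt{p(x)})^2\le1$ is the squared Hellinger distance, and $h_k$ tends to the relative entropy $\KL(\nu\|p)$ as $k\to\infty$. With $\mu_t:=\mu(\cdot|s_t,z_t)$, the cumulative Hellinger loss and the online redundancy are
\[
 \Hel_n:=\sum_{t=1}^n\E\,h_1(\mu_t,\tilde q_t),\qquad
 \tilde D_n:=\sum_{t=1}^n\E\,\KL(\mu_t\|\tilde q_t).
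\]
Expectations include the coins. The difference $\tilde D_n-D_n$ is the $\mu$-expected regret $\E\ln(q_n/\tilde q)$.

To {\em smooth $p$ by $\gamma$} means to replace it by $(1-\gamma)p+\gamma/d$. The following comparison is of a standard type and is proved in Appendix~\ref{app:lem}.

\begin{lemma}[Hellinger versus log loss]\label{lem:kl}
Smoothing $p$ by $\gamma\le\frac12$ increases $h_k(\nu,p)$ by at most $2\gamma$. Always $h_k\le\KL$. If $p(x)\ge e^{-L}$ for all $x$, then
$\KL(\nu\|p)\le\big(1+\frac{2L+3}{k}\big)h_k(\nu,p)$.
\end{lemma}

\section{Conversion Methods}\label{sec:conv}

\paradot{Naive normalization}
The obvious predictor is $\tilde q_t(x)\propto q_t(x_{<t}x|z_{1:t})$. It can fail on any i.i.d.\ source. Let $q_m$ be exact on the first $m-1$ symbols and uniform on the last. Then $D_m\le\ln d$, yet every prediction is uniform. A general method therefore has to put the symbol in question inside a string and supply the rest of that string itself.

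\paradot{Relabeling}
Consider an i.i.d.\ source. We call $b=(z,x)$ an example and $x$ its label. A {\em score} is any function $f:(\Z\times\X)^m\to[-B,0]$, to be read as an unnormalized log-probability. Its normalizer and redundancy are
\[
 Z_f(z_{1:m}):=\sum_{x_{1:m}}e^{f(b_{1:m})},\qquad
 D(f):=\E\Big[\sum_{i=1}^m\ln\mu(x_i|z_i)-f(b_{1:m})+\ln Z_f(z_{1:m})\Big].
\]
Fix integers $k\ge1$ and $1\le r\le m$ and a number $\eps>0$. Put $k_j:=k$ for $j\le r$ and $k_j:=0$ for $j>r$, and let $W:=\lceil2m^2B^2\ln(2d)/\eps^2\rceil$. The input is a list $P_0$ of $m+kr$ examples, the {\em pool}. For $j=1,\dots,m$ do the following.
\begin{enumerate}
\item Discard the first $k_j$ entries of $P_{j-1}$. Remove the next entry and call it $b_j=(z_j,x_j)$. The remaining list $P_j$ has at least $m-j$ entries.
\item Draw $W$ independent uniformly random sequences of $m-j$ distinct positions in $P_j$. Let $c^1,\dots,c^W$ be the corresponding sequences of examples, and define
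\[
 \hat g_j(z,x):=\frac1W\sum_{l=1}^Wf\big(w_{<j},(z,x),c^l\big),\qquad
 p_j(x|z):=\frac{e^{\hat g_j(z,x)}}{\sum_{x'}e^{\hat g_j(z,x')}} .
\]
\item Draw $y_j\sim p_j(\cdot|z_j)$ and set $w_j:=(z_j,y_j)$.
\end{enumerate}
Output $p:=p_J$ with $J$ uniform on $\{1,\dots,r\}$. The procedure makes $mdW$ calls to $f$, and each later evaluation of $p(\cdot|z)$ makes $dW$.

\begin{theorem}[Relabeling]\label{thm:core}
For every i.i.d.\ source and every score, the predictor obtained from $m+kr$ examples satisfies
\[
 \E\,h_k\big(\mu(\cdot|z),p(\cdot|z)\big)\;\le\;\frac{D(f)+\eps}{r},
\]
where $z\sim\mu$ is a fresh draw.
\end{theorem}

Exact marginalization of $e^f/Z_f$ gives average risk $D(f)/m$ by the chain rule. For $r=m$ the theorem gives the same value in polynomial time, with $h_k$ in place of $\KL$.

Each $p_j$ sees a synthetic past and a real future. Replacing a real label by a synthetic one raises the sum of expected score and entropy by the prediction error, and the total rise is limited by the redundancy. The difficulty is that $w_{<j}$ was computed from the pool, so $p_j$ might be accurate only on the pool. Discarding deals with this. Whatever $w_{<j}$ reveals about $b_j$, it also reveals about each discarded example. That information turns into entropy when the example is dropped, so it is charged to the same total.

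\paradot{Dependent data}
A dependent string cannot be shuffled, and changing one symbol changes all later states. We therefore cut the data into triples $(s,z,x)$ and treat them as examples with side information $(s,z)$. The score reassembles them into a string for $q_m$.

Given a list of $M$ triples, its {\em run of length $m$} starts in $s_1$. In each of $m$ steps it uses the first unused triple whose state is the current state, and moves according to $\sigma$. The run fails if no such triple is left. For a strictly positive predictor $p'$ let
\begin{equation}\label{eq:score}
 F:=q_m(\text{run})\prod_{\text{unused }(s,z,x)}p'(x|s,z),\qquad
 f:=\ln\frac{F+d^{-M}}2,
\end{equation}
with $F:=0$ if the run fails. Here $q_m(\text{run})$ is the probability of the labels along the run given the $z$'s along the run. This $f$ is a score on $M$ examples with $B=M\ln d+\ln2$.

Some triples must be left over, or the run would fail too often. Coding them uniformly would cost too much. We code them with the previous predictor, whose error then enters the new one with a small coefficient.

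\paradot{The online predictor}
For $N=1,2,4,\dots$ we build a predictor $p^N$ after time $2N$ and use it at times $2N<t\le4N$. The first two predictions, and $p^N$ for $N<16$, are uniform. For $N\ge16$ put $\Lambda:=2\ln(Nd)+4$ and $\theta:=1/(72\Lambda)$, and proceed as follows.
\begin{enumerate}
\item[(a)] Let $\hat\pi$ be the empirical distribution of $s_1,\dots,s_N$. Draw an integer $m$ uniformly from $(N/16,N/8]$ and put $M:=\lceil(1+4\theta)m\rceil$.
\item[(b)] Draw $2M$ states independently from $\hat\pi$. For each in turn, take the triple $(s_t,z_t,x_t)$ at the earliest unused time $t\in(N,2N]$ with that state. If there is none, let $p^N$ be uniform and stop.
\item[(c)] Apply relabeling to these $2M$ triples, with $k=1$, $r=M$, $\eps=1$, and the score \eqref{eq:score} for $p':=p^{N/2}$. Smooth the result by $1/N$ to get $p^N$.
\end{enumerate}

\paradot{Running time}
The recursion does not multiply costs. Relabeling never changes side information, so every $p^N$ is needed only at the pairs $(s_t,z_t)$ that occur in the data. We store these at most $n\log_2 2n$ distributions. Each is computed in polynomial time from stored values of $p^{N/2}$. Hence the predictor is fast.

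\section{Examples}\label{sec:ex}

\paradot{Compressors}
A prefix code with lengths $\ell$ gives the offline estimator $q_m=2^{-\ell}$. Only the length has to be computable, and no decoder is used. Standard compressors have been used as predictors through naive normalization \cite{Del24}. Our method replaces that step by one with a guarantee. For i.i.d.\ data and any offline estimator, a suitable score is
\begin{equation}\label{eq:plain}
 f=\ln\big((1-\gamma)q_m+\gamma d^{-m}\big),\qquad\text{which has}\quad D(f)\le D_m+2\gamma\quad(0<\gamma\le\tfrac12).
\end{equation}

\paradot{MDL/NML}
Let $\hat q_m$ be the maximized likelihood over a class of conditional distributions that contains the i.i.d.\ source. Let $C_m:=\E\ln\sum_{x_{1:m}}\hat q_m$ be the parametric complexity. The sum is at least 1, so the score $f=\ln\frac12(\hat q_m+d^{-m})$ has $D(f)\le C_m+\ln2$. From $2m$ examples we get Hellinger risk at most $(C_m+1)/m$. Neither the normalizing sum nor a maximizing parameter has to be computed.

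\paradot{Approximate Bayes}
Suppose a score $f$ is a lower bound on the log-evidence of a Bayes mixture. Then $D(f)$ is at most the Bayes redundancy plus the expected gap in the bound. If both are $o(m)$, take $k=\eps=1$ and $r=\lceil\sqrt{m(D(f)+1)}\rceil$. The Hellinger risk then tends to zero with only $m+o(m)$ examples, although the evidence is known only up to a factor $e^{o(m)}$.

\paradot{Markov chains}
Without side information, a separate Laplace rule for each state has redundancy $O(|\St|d\ln n)$. Conversion matters when the offline estimator does much better than this. For a first-order chain whose transition probabilities are at least $c/d$, we have $T\le d/c$, against about $d^2$ free parameters. Whatever structure the estimator exploits becomes available online, up to logarithmic factors and an additive $\tilde O(d/c)$. With side information the number of parameters can be infinite while $T$ is constant.

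\section{Redundancy and Complexity of $\tilde q$}\label{sec:main}

\begin{theorem}[Fast online from any offline]\label{thm:main}
The online predictor of Section~\ref{sec:conv} is fast. There is an absolute constant $C$ such that for every offline estimator, every irreducible finite-state source, and every $n\ge2$,
\[
 \Hel_n\le192\sum_{m=1}^n\frac{D_m}m+C\,T\ln^3(nd)
 \qquad\text{and}\qquad
 \tilde D_n\le\big(2\ln(nd)+4\big)\Hel_n .
\]
\end{theorem}

If $D_m\le Am^\alpha$ with $0<\alpha\le1$, the sum is at most $An^\alpha/\alpha$. If $D_m$ is bounded, the sum loses a factor $\ln n$. Without side information, the slow mixture of \cite{Hut14} has $\tilde D_n\le D_n+2\ln(n+2)$ and pays neither this factor nor $T$. The next theorem shows that a fast black-box method has to pay both.

\begin{theorem}[Both terms are necessary]\label{thm:low}
Let $\beta\ge2$ be an integer. Consider any randomized online predictor that makes at most $2^{\beta-2}$ calls to the offline estimator in its first $n$ steps. In each of the following cases there are a source without side information and an offline estimator with the stated properties.
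\begin{enumerate}
\item[(i)] For $n>\beta$: the source is i.i.d., $d=O(\beta\ln n)$, $D_m\le18\beta$ for all $m$, and $\Hel_n\ge\frac{\beta}{171}\ln\frac n\beta$.
\item[(ii)] For $n=K(2\beta+1)/2$ with $K\ge2$ even: $d=K+2$, $T\le3n$, $D_m\le2\beta$ for all $m$, and $\Hel_n\ge n/80$.
\end{enumerate}
\end{theorem}

With $\beta=\lceil\ln^2n\rceil$ this covers every fast predictor for large $n$. Part (i) then matches the Hellinger bound of Theorem~\ref{thm:main} up to a constant factor, and part (ii) up to logarithmic factors. The same lower bounds hold for $\tilde D_n\ge\Hel_n$. The source in (ii) consists of independent blocks of length $2\beta+1$, so $T$ cannot be replaced by the range of dependence.

When $D_m$ is linear in $m$, as for a misspecified model, even a constant factor is too much to lose. For i.i.d.\ data it can be avoided.

\begin{theorem}[Leading constant one]\label{thm:one}
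There is a fast online predictor such that for every offline estimator, every i.i.d.\ source, and all $n\ge2$ and $m\ge1$,
\[
 \tilde D_n\le\frac nmD_m+O\big(D_m\ln n\,\ln(nd)+m\ln d\big).
\]
\end{theorem}

The first term is the redundancy of coding the data offline in blocks of length $m$. Suppose for instance that $D_m=cm\pm O(\ln m)$, with $c$ and $d$ fixed. Taking $m=\lceil\sqrt n\rceil$ bounds the expected regret $\tilde D_n-D_n$ by $O(\sqrt n\ln^2n)$, whatever the side information.

\section{Proofs}\label{sec:proofs}

\paradot{Proof of Theorem~\ref{thm:core}}
We write $H$ and $I$ for entropy and mutual information in nats, and $H_\mu$ for the conditional entropy of $x$ given $z$ under $\mu$. Two facts hold for each $j$.
\begin{enumerate}
\item[(F1)] The variables $z_1,\dots,z_j$ and the entries of $P_j$ are independent and distributed according to $\mu$.
\item[(F2)] The law of $(w_{1:j},P_j)$ is invariant under permutations of $P_j$.
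\end{enumerate}
The first holds because these variables come from distinct fixed positions of $P_0$. The second follows by induction. Permutations of $P_j$ are permutations of $P_{j-1}$ that fix its first $k_j+1$ entries. Moreover, the law of $y_j$ given $(w_{<j},P_{j-1})$ is symmetric in $P_j$, since step 2 draws its positions uniformly.

\paradot{The potential}
Define
\[
 G_j:=\E f(w_{1:j},\text{first $m-j$ entries of }P_j)+H(y_{1:j}\,|\,z_{1:j},P_j).
\]
Then $G_0$ is the expected score of $m$ real examples. The list $P_m$ is empty, so Gibbs' inequality and (F1) give $G_m\le\E\ln Z_f$. Therefore
\begin{equation}\label{eq:budget}
 \sum_{j=1}^m(G_j-G_{j-1}-H_\mu)\le D(f).
\end{equation}
Fix $j$ and write $P_{j-1}=(a_1,\dots,a_{k_j},b_j,P_j)$ and $V:=(w_{<j},P_j)$. Let $\xi$ be the positions drawn in step 2 of round $j$. They are independent of $(V,b_j)$, and $p_j$ is a function of $(V,\xi)$.

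\paradot{Change in score}
Let $g_j$ be the average of $\hat g_j$ over $\xi$. By (F2) at $j-1$ and at $j$, the score terms of $G_{j-1}$ and $G_j$ equal $\E g_j(z_j,x_j)$ and $\E g_j(z_j,y_j)$. Hoeffding's lemma and the maximal inequality for $2d$ sub-Gaussian variables give
\[
 \E\max_x|\hat g_j(z_j,x)-g_j(z_j,x)|\le B\sqrt{\frac{\ln 2d}{2W}}\le\frac\eps{2m}.
\]
So the score term rises by at least
\begin{equation}\label{eq:energy}
 \E\ln p_j(y_j|z_j)-\E\ln p_j(x_j|z_j)-\eps/m .
\end{equation}

\paradot{Change in entropy}
By the chain rule, the entropy term rises by exactly
\[
 H(y_j|z_j,V)+I(y_{<j};x_j\,|\,z_{1:j},P_j)+\sum_{i=1}^{k_j}I(y_{<j};a_i\,|\,z_{<j},a_{>i},b_j,P_j).
\]
The first term is at least $H(y_j|z_j,V,\xi)=-\E\ln p_j(y_j|z_j)$. By (F1) the second equals $H_\mu-H(x_j|z_j,V)$. In the $i$th summand, $a_i$ is independent of the conditioning variables, so the summand equals
\[
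 I(a_i;\,w_{<j},a_{>i},b_j,P_j)\;\ge\;I(a_i;V)\;=\;I(b_j;V).
\]
The last equality swaps $a_i$ and $b_j$ using (F2).

Let $\rho$ be the conditional law of $b_j$ given $V$. It is also the conditional law given $(V,\xi)$. Adding \eqref{eq:energy} to the three bounds yields
\begin{equation}\label{eq:step}
 G_j-G_{j-1}-H_\mu\ge\E\Big[k_j\KL(\rho\|\mu)+\sum_z\rho(z)\,\KL\big(\rho(\cdot|z)\,\|\,p_j(\cdot|z)\big)\Big]-\frac\eps m .
\end{equation}

\paradot{Eliminating $\rho$}
The bracket in \eqref{eq:step} is nonnegative, which is all we need for $j>r$. For $j\le r$ let $A(z):=\sum_x\mu(x|z)^{k/(k+1)}p_j(x|z)^{1/(k+1)}\le1$. By Jensen's inequality,
\[
 \sum_x\rho(x|z)\ln\frac{\rho(x|z)^{k+1}}{\mu(x|z)^k\,p_j(x|z)}\ge-(k+1)\ln A(z)\ge-k\ln A(z).
\]
Splitting $\KL(\rho\|\mu)$ into its marginal and conditional parts, and using Jensen's inequality again, the bracket is at least
\[
 k\sum_z\rho(z)\ln\frac{\rho(z)}{\mu(z)A(z)}\ge-k\ln\sum_z\mu(z)A(z)\ge\sum_z\mu(z)\,k\big(1-A(z)\big).
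\]
This is the $h_k$-risk of $p_j$ at a fresh $z$. Sum \eqref{eq:step} over $j$, apply \eqref{eq:budget}, and divide by $r$.\qed

\medskip
For dependent data we need to control visit counts. The following bound is proved in Appendix~\ref{app:lem}.

\begin{lemma}[Visit counts]\label{lem:visit}
Take an irreducible finite Markov chain with hitting time $T$, stationary distribution $\pi$, and any start. Let $N_s$ be the number of occurrences of $s$ among its first $l$ states. Then $\E N_s\le(l+T)\pi_s$, and for $0<\theta\le1$,
\[
 \Pr\big[\,|N_s-l\pi_s|>\theta l\pi_s\big]\le4e^{-\theta^2l/(8T)} .
\]
\end{lemma}

\paradot{Proof of Theorem~\ref{thm:main}}
The running time was bounded in Section~\ref{sec:conv}. Up to time $n$ all predicted probabilities are at least $1/(nd)$, so the bound on $\tilde D_n$ is Lemma~\ref{lem:kl} with $k=1$. It remains to bound $\Hel_n$. Let
\[
 \risk(p):=\sum_{s,z}\pi_s\,\mu(z)\,h_1\big(\mu(\cdot|s,z),p(\cdot|s,z)\big),\qquad \eta_N:=\E\,\risk(p^N).
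\]
Put $\delta:=(nd)^{-2}$ and $N_0:=C_0T\ln^3(nd)$ for a large absolute constant $C_0$. Fix a power of two $N$ with $N_0\le N\le n$. Then $\theta m\ge1$, so $M\le(1+5\theta)m$ and $2M\le N/3$.

Call a stretch of a chain on $\St$ {\em typical} if every state occurs within a factor $1\pm\theta$ of its stationary frequency. If the stretch has length at least $N/16$ and the chain has hitting time at most $2T$, then by Lemma~\ref{lem:visit} it is atypical with probability at most
\[
 4T\,e^{-\theta^2N/(256T)}\le\delta .
\]
Condition on the first $N$ steps, on $p'=p^{N/2}$, and on $m$. Except with probability $\delta$, we have $|\hat\pi_s-\pi_s|\le\theta\pi_s$ for all $s$. Assume this. Independent draws from $\hat\pi$ then form a chain with hitting time at most $2T$, so the bound above applies to them too.

\paradot{The triples are i.i.d}
We use the array representation of a Markov chain \cite{Bil61}. Give each state $s$ an infinite list of independent pairs with law $\mu(z)\mu(x|s,z)$, and generate the source after time $N$ by reading, at each step, the next entry in the list of the current state. By irreducibility every entry is eventually read. Without the deadline $2N$, step (b) would therefore return $2M$ independent triples with law
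\[
 \nu(s,z,x):=\hat\pi_s\,\mu(z)\,\mu(x|s,z).
\]
If the $2M$ draws and the stretch $(N,2N]$ are both typical, state $s$ is requested at most $(1+\theta)^2\pi_sN/3$ times and occurs at least $(1-\theta)\pi_sN$ times. So the deadline matters with probability at most $2\delta$. As $\risk\le1$, we may ignore it at a cost of $2\delta$.

\paradot{The normalizer of the score}
We now bound $D(f)$ for the score \eqref{eq:score} under $\nu$. For the analysis, extend a list of $M$ triples by an unlimited independent supply for each state, so that a run of length $m$ always exists. By the same representation, this extended run has the law of the first $m$ steps of the source.

Suppose all labels were drawn from $p'$ instead, and write $\E'$ for the resulting expectation. The extended run would then follow the source with $p'$ in place of $\mu(\cdot|s,z)$. Hence
\[
 \E\sum_{\text{labels}}F\;\le\;\E'\,\frac{q_m(\text{run})}{\prod_{\text{used }(s,z,x)}p'(x|s,z)}\;=\;\E\sum_{x_{1:m}}q_m(x_{1:m}|z_{1:m})\;\le\;1 .
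\]
Thus $\E Z_f\le1$, and $\E\ln Z_f\le0$.

\paradot{The redundancy of the score}
Return to labels drawn from $\mu$. Let $M_s$ count the state $s$ among the $M$ triples, and $N_s$ along the extended run. Let $E$ be the event that both state sequences are typical, so $\Pr[E^c]\le2\delta$. Since $\theta\le1/288$, on $E$ we have
\begin{align*}
 M_s&\ge(1-\theta)^2(1+4\theta)\,m\pi_s\ge(1+\theta)\,m\pi_s\ge N_s,\\
 M_s-N_s&\le\big[(1+\theta)^2(1+5\theta)-(1-\theta)\big]m\pi_s\le9\theta m\pi_s .
\end{align*}
In particular the run needs no extension on $E$, and there
\[
 \sum_{\text{all triples}}\ln\mu(x|s,z)-f\;\le\;\ln2+U+\sum_{\text{unused}}\ln\frac{\mu(x|s,z)}{p'(x|s,z)} ,
\]
where $U$ is the log-ratio of $\mu$ to $q_m$ along the extended run. Off $E$ the left side is at most $\ln2+M\ln d$, and $2\delta M\ln d\le1$.

We have $\E U=D_m$ and $\E\max\{-U,0\}\le\E e^{-U}\le1$, so $\E[U1_E]\le D_m+1$. The event $E$ is determined by the states of the $M$ triples and by the run. Given these, the unused pairs $(z,x)$ keep their original laws. So the last sum contributes at most
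\[
 9\theta m\sum_{s,z}\pi_s\,\mu(z)\,\KL\big(\mu(\cdot|s,z)\|p'(\cdot|s,z)\big)\le9\theta m\Lambda\,\risk(p')=\frac m8\,\risk(p'),
\]
by Lemma~\ref{lem:kl} and $p'\ge1/(Nd)$. Altogether
\[
 D(f)\le D_m+3+\frac m8\,\risk(p').
\]

\paradot{The recursion}
Apply Theorem~\ref{thm:core} to $\nu$ and use $M\ge m$. Smoothing adds at most $2/N$, and passing from $\hat\pi$ to $\pi$ costs a factor at most 2. Removing the conditioning, we obtain
\[
 \eta_N\le2\Big(\E\frac{D_m+4}m+\frac{\eta_{N/2}}8+\frac2N\Big)+3\delta .
\]
Since $m$ is uniform on $(N/16,N/8]$ and $3\delta N\le1$, this gives
\[
 N\eta_N\le32\sum_{N/16<m\le N/8}\frac{D_m}m+133+\frac12\cdot\frac N2\,\eta_{N/2}.
\]
Sum over the powers of two in $[N_0,n]$. For the smallest of them, $\frac N2\eta_{N/2}\le N_0$. Therefore
\[
 \sum_NN\eta_N\le64\sum_{m=1}^n\frac{D_m}m+266\log_2n+N_0 .
\]
The predictor $p^N$ is fixed at time $2N$. Given the past, Lemma~\ref{lem:visit} bounds the expected number of visits to $s$ during $(2N,4N]$ by $(2N+T)\pi_s\le3N\pi_s$. So these times contribute at most $3N\eta_N$ to $\Hel_n$. The times not covered by any $N\ge N_0$ number at most $4N_0$, and each contributes at most 1.\qed

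\paradot{Proof of Theorem~\ref{thm:low}}
In both parts the source and the estimator depend on a table of uniformly random hidden bits. It suffices to bound the loss on average over the table.

\paradot{A hidden bit}
Fix a time and condition on the past, the coins, and part of the table. Suppose there is a fixed {\em substitute} oracle that disagrees with the real one on any given query with conditional probability at most $2^{-\beta}$. Run the predictor with the substitute, and let $p$ be its prediction. By a union bound over its queries, the real prediction equals $p$ with probability at least $\frac34$.

Suppose also that for a conditionally uniform bit $v$, the next symbol is $u_v$ with probability $a$ and $u_{1-v}$ with probability 0. The points $(\sqrt a,0)$ and $(0,\sqrt a)$ are at distance $\sqrt{2a}$. So for at least one value of $v$, the symbols $u_0,u_1$ contribute at least $a/4$ to $h_1(\mu_t,p)$. With probability at least $\frac12-\frac14$, that value occurs and the real prediction is $p$. These two symbols thus contribute at least $a/16$ to the expected loss.

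\paradot{Part (i)}
Let $J:=\lceil\log_22n\rceil$. The symbols are a blank and all $(j,i,v)$ with level $j\in\{1,\dots,J\}$, index $i\in\{1,\dots,4\beta\}$ and bit $v$. For a hidden table $\omega$, the source gives $(j,i,\omega_{ji})$ probability $2^{-j}/(4\beta)$ and the blank probability $2^{-J}$.

Call level $j$ {\em open} in a string if at least $2\beta$ different indices occur at that level. The estimator $q_m$ draws blanks, levels and indices with their true probabilities. It takes the bits from $\omega$ on open levels and from fair coins on closed levels.

Each symbol at a closed level costs $\ln2$. If level $j$ is closed, some set of $2\beta$ indices, of total probability $2^{-j-1}$, is missed by the other $m-1$ symbols. With $\lambda_j:=m2^{-j}$ this gives
\[
 D_m\le\ln2\,\sum_j\lambda_j\min\big\{1,\ \tfrac43\,16^\beta e^{-\lambda_j/2}\big\}.
\]
The terms with $\lambda_j\le12\beta$ sum to at most $24\beta$. The others are at most $\frac43\lambda_je^{-\lambda_j/4}$ and sum to less than 1. Hence $D_m\le18\beta$.

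Suppose $t$ symbols have been seen, with $\beta\le t<n$. Take the least $j$ with $t2^{-j}\le\beta/2$. Then $1\le j\le J$ and $2^{-j}>\beta/(4t)$. With probability at least $\frac12$, at most $\beta$ symbols of level $j$ have occurred. In that case condition on the whole table except the unseen entries of level $j$, of which there are at least $3\beta$.

The substitute answers 0 when level $j$ is open in the query, and answers correctly otherwise. An open query contains at least $\beta$ unseen indices, so its real answer is nonzero with probability at most $2^{-\beta}$. Summing the hidden-bit bound over the unseen indices, the expected loss of the next prediction is at least
\[
 \frac12\cdot3\beta\cdot\frac1{16}\cdot\frac{2^{-j}}{4\beta}\;\ge\;\frac{3\beta}{512\,t}.
\]
Summing over $t$ proves (i).

\paradot{Part (ii)}
The alphabet consists of $0$, $1$ and $K$ headers. The table assigns a word $\omega_i\in\{0,1\}^{2\beta}$ to each header $i$. The source repeatedly emits a uniformly random header followed by its word. The state records the current header and the position in the word, and is reset after each block. Thus $T\le(K+1)(2\beta+1)\le3n$. The estimator $q_m$ agrees with the source, except that it uses fair coins for the bits of an unfinished last block. Hence $D_m\le2\beta$.

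In each of the first $K/2$ blocks, the header $i$ is new with probability at least $\frac12$. In that case consider any of the first $\beta$ bits of the block, and condition on all other words. The substitute answers 0 on queries containing a finished block with header $i$, and answers correctly otherwise. At least $\beta$ bits of $\omega_i$ are unseen, so the hidden-bit bound applies with $a=1$. Therefore $\Hel_n\ge\frac K2\cdot\frac12\cdot\frac\beta{16}\ge n/80$.\qed

\paradot{Proof of Theorem~\ref{thm:one}}
First fix $m$. Predict uniformly until $2m$ examples have been seen. After $t\ge2m$ examples, apply relabeling with the score \eqref{eq:plain} and
\[
 r=m,\qquad k=\lfloor t/m\rfloor-1\ge t/(3m),\qquad \eps=\gamma=t^{-2}.
\]
Smooth the result by $\gamma$. By Theorem~\ref{thm:core} and Lemma~\ref{lem:kl}, the expected $h_k$-loss is at most $D_m/m+5t^{-2}$. With $L:=\ln(dt^2)$, the expected $\KL$-loss is then at most
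\[
 \frac{D_m}m+\frac{(6L+9)D_m}t+\frac{10L+20}{t^2}.
\]
The first $2m$ steps cost at most $2m\ln d$. Summing over $t$ proves the bound for this $m$.

Now take the Bayes mixture of these predictors with weights $1/(m(m+1))$. This adds at most $2\ln(m+1)=O(m\ln d)$ to each bound. After $t$ steps, all predictors with $2m>t$ are still uniform and can be merged into one. So the mixture is fast.\qed

\section{Open Problems}\label{sec:open}

For Hellinger loss, the dependence on the offline redundancy in Theorem~\ref{thm:main} cannot be improved in general by more than a constant. For log loss, one logarithm separates the upper and lower bounds. It arises because relabeling with small $k$ limits how often a prediction is badly wrong, but not how badly.

\begin{open}[The last logarithm]
Is there a fast black-box conversion with $\tilde D_n=O(\sum_{m\le n}D_m/m)+\tilde O(T)$, at least for i.i.d.\ sources?
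\end{open}

Our construction needs to see the state. We do not know whether a similar theorem holds for hidden Markov sources, where the data cannot be cut into transitions. We also do not know whether the coins can be removed. Finally, the number $W$ of simulated futures comes from the worst-case range of the score. A bound in terms of its variance could make the method much cheaper for real compressors.

\begin{thebibliography}{FHQR24}
\small

\bibitem[Bar87]{Bar87}
A.~R. Barron. Are Bayes rules consistent in information? In {\em Open Problems in Communication and Computation}. Springer, 1987.

\bibitem[BC91]{BC91}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. {\em IEEE Transactions on Information Theory}, 37(4), 1991.

\bibitem[Bil61]{Bil61}
P.~Billingsley. Statistical methods in Markov chains. {\em Annals of Mathematical Statistics}, 32(1), 1961.

\bibitem[CM26]{CM26}
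X.~Chen and Y.~Ma. Polynomial-time minimax prediction for stationary renewal processes. arXiv:2611.01430, 2026.

\bibitem[D$^+$24]{Del24}
G.~Del\'etang et al. Language modeling is compression. In {\em ICLR}, 2024.

\bibitem[DG24]{DG24}
C.~Daskalakis and N.~Golowich. Is efficient PAC learning possible with an oracle that responds `yes' or `no'? arXiv:2406.11667, 2024.

\bibitem[FHQR24]{FHQR24}
D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

\bibitem[GNO26]{GNO26}
H.~Goldberg, M.~Nanashima, and I.~C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.

\bibitem[HN25]{HN25}
S.~Hirahara and M.~Nanashima. Complexity-theoretic universal inductive inference. ECCC TR25-092, 2025.

\bibitem[Hut14]{Hut14}
M.~Hutter. Offline to online conversion. arXiv:1407.3334, 2014.

\bibitem[KL18]{KL18}
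P.~K. Kothari and R.~Livni. Agnostic learning by refuting. In {\em ITCS}, 2018. arXiv:1709.03871.

\bibitem[Mon08]{Mon08}
A.~Montanari. Estimating random variables from random sparse observations. {\em European Transactions on Telecommunications}, 19(4), 2008.

\bibitem[RSS12]{RSS12}
A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In {\em NIPS}, 2012.

\bibitem[San06]{San06}
N.~Santhanam. {\em Probability Estimation and Compression Involving Large Alphabets}. PhD thesis, University of California, San Diego, 2006.

\bibitem[Vad17]{Vad17}
S.~Vadhan. On learning vs.\ refutation. In {\em COLT}, 2017.

\bibitem[XR17]{XR17}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In {\em NIPS}, 2017.

\bibitem[Yao82]{Yao82}
A.~C. Yao. Theory and applications of trapdoor functions. In {\em FOCS}, 1982.

\bibitem[Zha06]{Zha06}
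T.~Zhang. From $\eps$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. {\em Annals of Statistics}, 34(5), 2006.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:kl} and~\ref{lem:visit}}\label{app:lem}

\paradot{Proof of Lemma~\ref{lem:kl}}
Let $\lambda:=1/(k+1)$ and $A:=\sum_x\nu(x)^{1-\lambda}p(x)^\lambda\le1$. Smoothing multiplies $A$ by at least $(1-\gamma)^\lambda$. So $h_k$ grows by at most $k(1-(1-\gamma)^\lambda)\le-\ln(1-\gamma)\le2\gamma$.

For the other claims we may assume $\KL<\infty$. Let $u:=\ln(\nu(x)/p(x))$ with $x\sim\nu$, and $\phi(v):=e^{-v}-1+v\ge0$. Then
\[
 1-A=\lambda\,\KL-\E\phi(\lambda u)\qquad\text{and}\qquad\E\phi(u)\le\KL .
\]
The first identity gives $h_k\le\KL$. Next,
\[
 \frac{\phi(v)}{v^2}=\int_0^1(1-y)e^{-vy}dy\qquad\text{and}\qquad
 \frac{(1+v)\phi(v)}{v^2}=1-\int_0^1ye^{-vy}dy
\]
are decreasing and increasing in $v$, respectively. If $p\ge e^{-L}$, then $u\le L$. Using the first function for $u<0$ and the second for $0\le u\le L$ gives
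\[
 \phi(\lambda u)\le\lambda^2\,\frac{1+L}{1+\lambda L}\,\phi(u).
\]
Hence $1-A\ge\frac{\lambda(1-\lambda)}{1+\lambda L}\KL$, that is,
\[
 \KL\le\frac{(k+1)(k+1+L)}{k^2}\,h_k\le\Big(1+\frac{2L+3}k\Big)h_k .
\]
\qed

\paradot{Proof of Lemma~\ref{lem:visit}}
Let $Q$ be the transition operator. Let $g(u)\in[0,T]$ be the expected time to reach $s$ from $u$, with $g(s):=0$. Then $Qg-g=a$, where $a(u):=1_{\{u=s\}}/\pi_s-1$. Telescoping gives
\[
 \E N_s/\pi_s-l=\E\sum_{t=1}^la(s_t)=\E g(s_{l+1})-\E g(s_1)\le T .
\]
For $|\lambda|\le1/(2T)$ put $\psi:=1-\lambda g$. Its values are at least $\frac12$ and within a factor 2 of each other. The product $\prod_{t=1}^l\psi(s_{t+1})/Q\psi(s_t)$ has mean 1, so $\prod_{t=1}^l\psi(s_t)/Q\psi(s_t)$ has mean at most 2. Also
\[
 \ln\frac{\psi}{Q\psi}=-\ln\Big(1-\frac{\lambda a}\psi\Big)\ge\frac{\lambda a}\psi\ge\lambda a-2\lambda^2T .
\]
The last step holds at $s$ because $\psi(s)=1$, and elsewhere because $\lambda a/\psi=-\lambda-\lambda^2g/\psi$. Therefore $\E e^{\lambda(N_s/\pi_s-l)}\le2e^{2\lambda^2Tl}$. Apply Markov's inequality with $\lambda=\pm\theta/(4T)$.\qed

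\section{List of Notation}

\begin{tabbing}
\hspace{0.22\textwidth}\=\kill
{\bf Symbol}\>{\bf Meaning}\\[0.5ex]
$\X,\ d$\>alphabet and its size\\
$\Z,\ \St,\ \sigma$\>side information, states, state update\\
$\mu,\ \pi,\ T$\>source, stationary distribution, hitting time\\
$q_m,\ D_m$\>offline estimator and its redundancy\\
$\tilde q_t,\ \tilde D_n,\ \Hel_n$\>online prediction, redundancy, cumulative Hellinger loss\\
$h_k$\>divergence between squared Hellinger ($k=1$) and $\KL$\\
$f,\ Z_f,\ D(f)$\>score, its normalizer, its redundancy\\
$P_j,\ w_j$\>pool after round $j$, and $j$th synthetic example\\
$k,\ r$\>discards per round, and number of rounds with discards\\
$p^N$\>predictor used at times $2N<t\le4N$
\end{tabbing}

\end{document}
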